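# A Short Convergence Proof for Federated Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated matrix factorization (FMF) lets several parties factor a rating matrix by running local stochastic gradient steps and periodically averaging one factor. Li, Ding, Zhang, Li and Zhou gave an $O(\sqrt{D(1+c)/T})$ bound on its mean squared gradient norm in the vertical, horizontal and local settings. This paper proves that bound in about a page, for all three settings at once and with explicit constants. The proof never compares a local gradient at two different points. Because the loss is convex in each factor, a directional derivative can be replaced by a difference of loss values, and the gradient bound already controls how such differences drift. Only the global loss is assumed smooth, as in the original statement.

## 1 INTRODUCTION

In federated learning (FL), parties train a common model while keeping their data. A rating matrix can be divided among them by items (*vertical FL*, VFL), by groups of users (*horizontal FL*, HFL), or by single users (*local FL*, LFL). Li et al. [6] build their private algorithms for these settings on one procedure, FMF. This paper concerns its convergence guarantee [6, Theorem 2].

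### 1.1 Coordination and Drift

Between two synchronizations, the parties move apart, so the server effectively averages gradients taken at different points. A convergence proof must show that this average still points downhill, up to a small error.

The usual approach bounds how far each local gradient has changed, which requires a smoothness constant for every local loss. The theorem of [6] supplies one only for the global loss. Its proof nevertheless applies that constant to the local gradients, in steps (68) and (90). The two constants can differ by a factor equal to the number of parties (Appendix B.2).

We remove this step. If a function $f$ is convex in a direction $z$, then
$$\langle\nabla f(Y),z\rangle\le f(Y+z)-f(Y).$$
When $\nabla f$ is bounded, the right side is Lipschitz in $Y$, however quickly the left side varies. We can therefore move every party back to the last synchronized point and average there. After averaging, only the global loss remains.

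### 1.2 Our Contributions

- We prove the convergence theorem of [6], including the refined dependence on gradient bounds and variances in its Equation (57). One short lemma replaces the two separate analyses of the user and item embeddings.
- The proof needs no local smoothness, virtual averaged sequence, drift recursion, independence between parties, or upper limit on the step size.
- We clarify the statement. The printed theorem omits a square on the gradient norm that is present in its proof [6, Equations (55)–(58)]. We prove the squared statement and show that the square is necessary (Appendix B.3).

### 1.3 Related Work

The proof in [6] follows Zhou and Cong [11], who analyze periodic averaging when all workers share one objective. Our outer argument is the same as theirs: apply the smoothness inequality once per round and telescope, as in the analysis of nonconvex SGD [4].

For heterogeneous data, the shortest earlier analysis we know is that of Yu, Yang and Zhu [10]. It bounds the deviation from a virtual average, splits the variance using independence, and cancels a term through a step-size condition. It assumes smooth local losses and has no party-specific variables. Such variables are treated by Hanzely et al. [5], Pillutla et al. [8] and Chen et al. [2], again under local smoothness. Wang et al. [9] use global smoothness together with an additional Lipschitz-type condition on averaged local gradients. These works also establish features, such as linear speedup or partial participation, that neither [6, Theorem 2] nor this paper claims.

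Our main step adapts a known idea. In incremental subgradient methods [1, 7], evaluating a convex Lipschitz component at a nearby point is charged as a small error in function value. Such errors are also related to gradient errors in the theory of inexact oracles [3]. Here we apply the idea to one factor at a time, which gives descent for a nonconvex objective.

## 2 BACKGROUND

### 2.1 Matrix Factorization

Let $\mathbf X$ be an $n\times m$ rating matrix with observed index set $\Omega$. The parameters are $W=(U,V)$, where $U\in\mathbb R^{n\times p}$ has rows $u_i$ and $V\in\mathbb R^{m\times p}$ has rows $v_j$. The global loss is
$$F(W)=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}\bigl(\mathbf X_{ij}-\langle u_i,v_j\rangle\bigr)^2 .$$
Each summand is convex in $U$ for fixed $V$, and convex in $V$ for fixed $U$. Parameters and gradients carry the Frobenius inner product and norm.

### 2.2 Smoothness

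A function is $\beta$-smooth on a convex set if its gradient is $\beta$-Lipschitz there. For such an $F$ and any $Y,Y'$ in the set, integration along the segment gives
$$F(Y')\le F(Y)+\langle\nabla F(Y),Y'-Y\rangle+\frac\beta2\|Y'-Y\|^2. \tag{1}$$

## 3 FEDERATED MATRIX FACTORIZATION

### 3.1 Problem Formulation

**VFL.** Party $k\in[s]$ owns $m_k$ items and their observed ratings $\Omega_k$. Its weight is $w_k=m_k/m$ and its local loss is
$$f_k(W)=\frac1{w_k|\Omega|}\sum_{(i,j)\in\Omega_k}\bigl(\mathbf X_{ij}-\langle u_i,v_j\rangle\bigr)^2 .$$
This is the normalization in [6, Equations (11)–(12)]. Thus $\sum_kw_k=1$ and $F=\sum_kw_kf_k$. Put $c=\sum_kw_k^2$.

**HFL and LFL.** Transposing $\mathbf X$ turns HFL into VFL with $w_k=n_k/n$, where party $k$ has $n_k$ users. LFL is the case $s=n$ and $w_k=1/n$, so $c=1/n$. The VFL notation therefore covers all three settings.

### 3.2 The Algorithm and Its Convergence

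**Updates.** FMF runs $T$ rounds of $T'$ local steps. In round $t$, each party starts from $W_k^0=W^{(t)}$ and computes
$$W_k^{\ell+1}=W_k^\ell-\gamma\,(a_k^\ell,\;w_kb_k^\ell),\qquad 0\le \ell<T'. \tag{2}$$
Here $(a_k^\ell,b_k^\ell)$ is a sampled gradient of $f_k$ at $W_k^\ell=(U_k^\ell,V_k^\ell)$. The matrix $b_k^\ell$ vanishes outside the rows owned by party $k$. The other rows of $V_k^\ell$ do not affect $f_k$ and are carried only for notation.

The server then averages the copies of $U$ with weights $w_k$, and each party keeps its own rows of $V$. Hence
$$W^{(t+1)}=W^{(t)}-\gamma\sum_{\ell=0}^{T'-1}d^\ell,\qquad d^\ell=\sum_kw_k\,(a_k^\ell,b_k^\ell). \tag{3}$$

**Assumptions.** The hypotheses of [6] are the following.

- **(A0)** Given the past, $(a_k^\ell,b_k^\ell)$ has mean $\nabla f_k(W_k^\ell)$, and its two blocks have variances at most $\sigma_U^2$ and $\sigma_V^2$.
- **(A1)** $\|\nabla_Uf_k\|\le L_U$ and $\|\nabla_Vf_k\|\le L_V$ for every $k$.
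- **(A2)** $F$ is $\beta$-smooth.
- **(A3)** $F(W^{(1)})-\inf F\le D$.

A quartic loss cannot satisfy (A1) and (A2) on the whole space. We require them only on a convex set $\mathcal K$ that contains all iterates, together with the translates of the round-$t$ local iterates by
$$z_U=-\tfrac1\beta\bigl(\nabla_UF(W^{(t)}),\,0\bigr),\qquad z_V=-\tfrac1\beta\bigl(0,\,\nabla_VF(W^{(t)})\bigr). \tag{4}$$
This convention affects only constants. If the assumptions hold on a ball about the origin containing the iterates, including the translates costs an absolute factor. Even smoothness at the iterates alone provides such a set, with constants depending on $\beta$ and the data. Appendix B.1 proves both facts.

**Theorem 1.** *Assume (A0)–(A3), and let $G^2=L_U^2+\sigma_U^2+c\,(L_V^2+\sigma_V^2)$. In VFL, HFL and LFL, for all $T,T'\ge1$ and all $\gamma>0$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(W^{(t)})\|^2\le\frac{2D}{\gamma T'T}+5\beta\gamma T'G^2. \tag{5}$$
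*In particular, the step size $\gamma=\sqrt D/(GT'\sqrt{\beta T})$ gives*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(W^{(t)})\|^2\le7G\sqrt{\frac{\beta D}{T}}=O\!\left(\sqrt{\frac DT(1+c)}\right). \tag{6}$$

The middle expression in (6) is the bound of [6, Equation (57)] with an explicit constant. The last expression treats $\beta,L_U,L_V,\sigma_U,\sigma_V$ as constants, as [6] does. Appendix A contains the whole proof.

## 4 CONCLUSION

The convergence of FMF follows from convexity in each factor, bounded local gradients and smoothness of the global loss. The proof of Theorem 1 applies unchanged to any differentiable local losses that are convex in each factor and satisfy (A0)–(A3). Like the original theorem, it covers unprojected updates. The private variants in [6] project after every step and would need a separate convergence analysis.

## REFERENCES

[1] Dimitri P. Bertsekas. 2015. Incremental Gradient, Subgradient, and Proximal Methods for Convex Optimization: A Survey. arXiv:1507.01030.

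[2] Yiming Chen, Liyuan Cao, Kun Yuan, and Zaiwen Wen. 2023. Sharper Convergence Guarantees for Federated Learning with Partial Model Personalization. arXiv:2309.17409.

[3] Olivier Devolder, François Glineur, and Yurii Nesterov. 2014. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146, 37–75.

[4] Saeed Ghadimi and Guanghui Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23, 4, 2341–2368.

[5] Filip Hanzely, Boxin Zhao, and Mladen Kolar. 2021. Personalized Federated Learning: A Unified Framework and Universal Optimization Techniques. arXiv:2102.09743.

[6] Zitao Li, Bolin Ding, Ce Zhang, Ninghui Li, and Jingren Zhou. 2022. Federated Matrix Factorization with Privacy Guarantee. *PVLDB* 15, 4, 900–913. Equation numbers refer to the version with appendices.

[7] Angelia Nedić and Dimitri P. Bertsekas. 2001. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization* 12, 1, 109–138.

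[8] Krishna Pillutla, Kshitiz Malik, Abdelrahman Mohamed, Michael Rabbat, Maziar Sanjabi, and Lin Xiao. 2022. Federated Learning with Partial Model Personalization. In *ICML*. arXiv:2204.03809.

[9] Jiayi Wang, Shiqiang Wang, Rong-Rong Chen, and Mingyue Ji. 2024. A New Theoretical Perspective on Data Heterogeneity in Federated Optimization. In *ICML*. arXiv:2407.15567.

[10] Hao Yu, Sen Yang, and Shenghuo Zhu. 2019. Parallel Restarted SGD with Faster Convergence and Less Communication: Demystifying Why Model Averaging Works for Deep Learning. In *AAAI*. arXiv:1807.06629.

[11] Fan Zhou and Guojing Cong. 2018. On the Convergence Properties of a K-step Averaging Stochastic Gradient Descent Algorithm for Nonconvex Optimization. In *IJCAI*, 3219–3227.

## A PROOF OF FMF CONVERGENCE

### A.1 Preliminaries

Fix a round $t$. Write $W=(U,V)=W^{(t)}$ and $g=\nabla F(W)$, and let $\mathbb E_t$ denote expectation given everything before this round.

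**Lemma 1.** *For $0\le\ell<T'$,*
$$\mathbb E_t\|d^\ell\|^2\le G^2\qquad\text{and}\qquad\mathbb E_t\langle g,d^\ell\rangle\ge\tfrac12\|g\|^2-4\beta\gamma\ell G^2 .$$

### A.2 Proof of Theorem 1

Put $\eta=\gamma T'$. By (1), (3), Cauchy–Schwarz and Lemma 1,
$$
\begin{aligned}
\mathbb E_tF(W^{(t+1)})-F(W^{(t)})
&\le-\gamma\sum_{\ell<T'}\mathbb E_t\langle g,d^\ell\rangle+\frac{\beta\gamma^2T'}2\sum_{\ell<T'}\mathbb E_t\|d^\ell\|^2\\
&\le-\frac\eta2\|\nabla F(W^{(t)})\|^2+\frac52\beta\eta^2G^2,
\end{aligned}
$$
where we used $\sum_{\ell<T'}\ell\le T'^2/2$. Take expectations and sum over $t$. The left side telescopes to at least $-D$. Rearranging and dividing by $\eta T/2$ gives (5), and substituting the stated $\gamma$ gives (6). ∎

### A.3 Proof of Lemma 1

Let $A^2=L_U^2+\sigma_U^2$ and $B^2=L_V^2+\sigma_V^2$. By (A0) and (A1), $\mathbb E_t\|a_k^\ell\|^2\le A^2$ and $\mathbb E_t\|b_k^\ell\|^2\le B^2$. Jensen's inequality in the first block and the disjoint supports of the $b_k^\ell$ in the second give
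$$\mathbb E_t\|d^\ell\|^2\le\sum_kw_kA^2+\sum_kw_k^2B^2=G^2 .$$

For the second claim, set $r_k=L_U\|U_k^\ell-U\|+L_V\|V_k^\ell-V\|$. By (2) and the triangle inequality,
$$\sum_kw_k\,\mathbb E_tr_k\le\gamma\ell\sum_kw_k(L_UA+w_kL_VB)\le\gamma\ell G^2. \tag{7}$$

Let $z$ be either vector in (4). It moves only one factor, so $f_k$ is convex on every line in direction $z$. Also, by (A1), the values of $f_k$ at two points of $\mathcal K$ with difference $W_k^\ell-W$ differ by at most $r_k$. Therefore
$$\langle\nabla f_k(W_k^\ell),z\rangle\;\le\;f_k(W_k^\ell+z)-f_k(W_k^\ell)\;\le\;f_k(W+z)-f_k(W)+2r_k .$$
Average with weights $w_k$ and take expectations. Since $z$ is fixed before the round, (A0) and (7) give
$$\mathbb E_t\langle d^\ell,z\rangle\;\le\;F(W+z)-F(W)+2\gamma\ell G^2\;\le\;-\frac\beta2\|z\|^2+2\gamma\ell G^2 .$$
The last step is (1) with $\langle g,z\rangle=-\beta\|z\|^2$.

The vectors $z_U$ and $z_V$ are orthogonal and sum to $-g/\beta$. Adding their two inequalities and multiplying by $-\beta$ proves the second claim. ∎

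## B REMARKS ON THE STATEMENT

Nothing in this appendix is used in Appendix A.

### B.1 The domain of the assumptions

Suppose the iterates lie in a ball $\mathcal B$ about the origin on which (A1) and (A2) hold. Each $\nabla f_k$ is the sum of a linear map and a homogeneous cubic map, so
$$\nabla f_k(Y)=10\,\nabla f_k(Y/2)-16\,\nabla f_k(Y/4),$$
and likewise for $F$. Thus (A1) and (A2) hold on $2\mathcal B$ with constants $26L_U$, $26L_V$ and $9\beta$. Since $\nabla F(0)=0$, the vectors in (4) have norm at most $\|W^{(t)}\|$. Hence we may take $\mathcal K=2\mathcal B$.

Now suppose only that $\|\nabla^2F\|_{\mathrm{op}}\le\beta$ at the iterates. Rows with no ratings neither move nor enter the losses, so discard them. For $(i,j)\in\Omega$, the Hessian block of $u_i$ dominates $2v_jv_j^\top/|\Omega|$, which gives $\|v_j\|^2\le\beta|\Omega|/2$. Symmetrically, $\|u_i\|^2\le\beta|\Omega|/2$. The iterates therefore lie in a fixed ball. On that ball, (A1) and (A2) hold with constants depending only on $\beta$ and the partitioned data, and the previous paragraph applies.

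### B.2 Global and local smoothness

**The constants differ.** Let $n=m=s$ and $p=1$, and let party $k$ observe only $\mathbf X_{kk}=1$. Then $f_k=(1-u_kv_k)^2$, and $\nabla^2F$ is block diagonal with blocks $\nabla^2f_k/s$. On $[-1,1]^{2s}$, the smoothness constant of each $f_k$ is exactly $s$ times that of $F$.

**Some structure of the local losses is needed.** For arbitrary losses, (A0)–(A3) do not imply (6). Take two parties of equal weight, one shared scalar $x$, exact gradients and $T'=2$. Let $F(x)=1+\sin x$, $f_1=F+h$ and $f_2=F-h$. Given $\gamma>0$, choose a continuous $h'$ with $|h'|\le2$ and
$$h'(0)=2,\qquad h'(\gamma)=1+\cos\gamma,\qquad h'(-3\gamma)=-1-\cos3\gamma .$$
Starting from $x=0$, the assumptions hold with $L_U=3$ and $\beta=D=1$, whatever $\gamma$ is. The parties follow the paths $0,-3\gamma,-2\gamma$ and $0,\gamma,2\gamma$. Every round thus returns to $0$, where $F'=1$.

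### B.3 The square on the gradient norm

Take $n=m=p=s=T'=1$ and $F=(1-uv)^2$, with exact gradients. Start at $u=v=1+e$ with $e=1/T$, so that $D=F(W^{(1)})\le9/T^2$. Any step size $\gamma=O(\sqrt{D/T})$ satisfies $\gamma T\to0$.

For large $T$, each step preserves $u=v$ and multiplies $e$ by $1-2\gamma u(u+1)\in[1-12\gamma,1]$. The iterates stay in $[1,2]^2$, so (A0)–(A2) hold with absolute constants. Moreover, $e\ge1/(2T)$ throughout the run, and hence $\|\nabla F\|\ge4e\ge2/T$.

Since $\sqrt{D/T}\le3T^{-3/2}$, the unsquared version of (6) cannot hold with a constant independent of $D$ and $T$.
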